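# Pairwise Screening of Sparse Exponential Power Mixture Regressions, with Optimal Signal Rates under Bounded Sparsity

Claude

*Autonomous unpublished manuscript*

**Summary:** Zhang (2017) proved that marginal mixture screening selects covariates consistently, assuming identifiable marginal fits and a gap between the marginal signals of active and non-active covariates. This article removes both assumptions by screening covariates two at a time over several rounds. We assume a bounded number of components, bounded parameters with shapes at least one, and exact solution of the low-dimensional fits. The covariates need six moments and a conditional moment and non-degeneracy condition, and may be correlated. The true active set is recovered with high probability once the information in each active covariate exceeds $\log(np)/n$ by a factor polynomial in the sparsity bound and a design constant. We determine this information up to such a factor. Suppose further that these two quantities are bounded, at least two components are allowed, non-zero proportions are bounded below, and $p$ is at least a power of $n$ with $\log p=o(n)$. For a common shape $\alpha$, the smallest recoverable coefficient then has minimax order $(\log p/n)^{1/\min(2\alpha+1,4)}$, with a logarithmic correction at $\alpha=3/2$. The procedure attains this order without knowing $\alpha$.

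**Key words:** Exponential power mixtures, heterogeneity, minimax signal strength, pairwise screening, selection consistency.

## 1. Introduction

When a sample is drawn from several unobserved groups, a covariate may raise the response in one group and lower it in another. Its average effect can then vanish, and correlation screening (Fan and Lv, 2008) will discard it. Zhang (2017) proposed to fit a mixture of exponential power regressions to each covariate separately and to cut the resulting BIC scree plot at its elbow. His Theorem 1 states that this consistently estimates the set of covariates with non-zero slopes in the best marginal fits. Its hypotheses include quadratic identifiability of these fits (C1), exponential-type covariate tails (C2), and a gap condition (C4). The last requires a marginal Kullback–Leibler signal of at least $c_9n^{-2\kappa}$ for active covariates and $o(n^{-2\kappa})$ for all others.

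Other work treats the covariates jointly. Städler et al. (2010) and Wang et al. (2024) studied penalized fits in high dimensions, and Jing et al. (2025) developed class-specific joint screening for Gaussian mixture regressions. Khalili et al. (2026) proved selection consistency with an overspecified number of components. They take the dimension fixed, the kernel twice differentiable and strongly identifiable, and the coefficients of larger order than $(\log n/n)^{1/4}$. Fan et al. (2018) and Arpino and Venkataramanan (2023) obtained statistical and computational limits for two components with Gaussian covariates and errors. Mazumdar and Pal (2022) recovered supports for binary, non-negative or random coefficients. Hermann and Holzmann (2021) selected variables in random coefficient models from two conditional moments, with $p$ growing more slowly than $n$.

To our knowledge, three questions remain open for Zhang's model. First, marginal signals can vanish for active covariates and be large for non-active ones, so it is unclear how many covariates must be examined together. Secondly, the elbow depends on the unknown $\kappa$ and $c_9$, and quadratic identifiability fails when components merge or have vanishing proportions. Finally, it is not known how small a coefficient can be recovered when the errors are not Gaussian.

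Here we answer these questions under a moment and non-degeneracy condition on the design. Theorem 1 shows that examining two new covariates at a time recovers the active set of the joint model, for any fixed number of components. It needs neither (C1) nor (C4), replaces (C2) by six moments, and uses an explicit cut-off. Theorem 2 expresses its signal condition in terms of the regression coefficients. Theorem 3 shows that the resulting worst-case condition has the optimal order when the sparsity and design constant are bounded and $p$ is at least a power of $n$. For Laplace errors the order is $(\log p/n)^{1/3}$, below the fourth-root limit for Gaussian errors. The change of procedure is unavoidable: Theorem 4 gives two models covered by Theorem 1 in which every marginal ranking fails.

The mechanism can be seen from the formal expansion
$$\sum_k\pi_k\phi(y-x^T\beta_k)\approx\phi(y)-\phi'(y)\sum_k\pi_kx^T\beta_k+\tfrac12\phi''(y)\sum_k\pi_k(x^T\beta_k)^2 .$$
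The linear terms may cancel, but the quadratic terms cannot, and each quadratic monomial involves at most two covariates. Moreover, $\phi''$ is square integrable only if $\alpha>3/2$, so a sharper peak gives a stronger signal. The main work is to make this argument uniform over components with different locations, scales, shapes and proportions.

Several ingredients are borrowed. The role of the quadratic term goes back to Chen (1995). The exponent $1/(2\alpha+1)$ is classical for estimating the location of a single cusp of order $\alpha<1/2$ (Ibragimov and Has'minskii, 1981). Least squares criteria for mixtures appear in Bunea et al. (2010) and, with low-pass smoothing, in De Castro et al. (2021). Our update is the relaxed greedy step (Frank and Wolfe, 1956; Barron et al., 2008), used for screening in the spirit of Wang (2009).

Section 2 describes the procedure and Section 3 states the theory. Section 4 compares it with marginal screening, and Section 5 discusses its limits. All proofs are in Section 6.

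## 2. Methodology

Let $(y_i,x_i)$, $1\le i\le n$, be independent copies of $(Y,X)$, where $X\in\mathbb R^p$ and $Y$ has conditional density
$$f_0(y|x)=\sum_{k=1}^K\pi_k\phi_k(y-x^T\beta_k),\qquad \phi_k=\phi_{\sigma_k,\alpha_k},\qquad \phi_{\sigma,\alpha}(u)=\frac{\alpha\, e^{-|u/\sigma|^\alpha}}{2\sigma\Gamma(1/\alpha)}. \tag{2.1}$$
We fix $K$ and constants $0<\sigma_b\le1\le\sigma_u$ and $\alpha_u,\beta_u\ge1$, and call these the *model constants*. As in Zhang (2017), we require
$$\sigma_b\le\sigma_k\le\sigma_u,\qquad 1\le\alpha_k\le\alpha_u,\qquad|\beta_{kj}|\le\beta_u .$$
The proportions range over the whole simplex and components may coincide, so $K$ is only an upper bound on the order. For the true model we set $\beta_k=0$ when $\pi_k=0$. The active set is
$$J=\{j:\beta_{kj}\ne0\text{ for some }k\}.$$
We assume $1\le|J|\le s$ for a given $s\le p$. Let $\mathcal F(S)$ be the class of densities (2.1) whose coefficient vectors vanish outside a common subset of $S$ of size at most $s$.

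### 2.1 *Variable screening by signed mixtures*

Let $G_h(u)=h\{1-\cos(u/h)\}/(\pi u^2)$ be the Fejér density, whose Fourier transform is $(1-h|t|)_+$. For a function $g(u,x)$, write $g^h$ for its convolution with $G_h$ in $u$, and put $g^0=g$. Our criterion is
$$R_h(g)=\frac1n\sum_{i=1}^n\Big\{\int g^h(u,x_i)^2du-2(g^h)^h(y_i,x_i)\Big\}.$$
The bandwidth ranges over the set $\mathcal H$ consisting of $0$ and the integer powers of two in $[1/n,n]$.

For $d\in\{1,2\}$ and a retained set $S$, let $\mathcal A_d(S)$ consist of the signed mixtures
$$a(u,x)=\sum_{k=1}^{4K}c_k\phi_{\sigma'_k,\alpha'_k}(u-x^T\gamma_k),\qquad|c_k|\le2s^2,\quad|\gamma_{kj}|\le n,$$
with scales and shapes in the ranges above. The vectors $\gamma_k$ must vanish outside a common set of at most $s$ indices, at most $d$ of which lie outside $S$.

Choose an integer $m$, start from $S=\emptyset$, and carry out $s$ rounds of the following two steps.

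*Fitting step*: For each $h\in\mathcal H$, put $g_0=0$. For $t=1,\dots,m$, set $\eta_t=2/(t+1)$ and
$$g_t=(1-\eta_t)g_{t-1}+\eta_ta_t,$$
where $a_t\in\mathcal A_d(S)$ is chosen to minimize $R_h(g_t)$.

*Updating step*: Add to $S$ every covariate used by any $a_t$ at any bandwidth.

The final set $\hat S$ has at most $dms(2\log_2n+2)$ elements. For bounded $s$ and $m=\lceil\log n\rceil$, the procedure solves $p^d(\log n)^{O(1)}$ optimization problems, each with a bounded number of parameters.

### 2.2 *Selection from a likelihood scree plot*

Let $\ell(f)=\sum_i\log f(y_i|x_i)$ and $\ell^*(S)=\max_{f\in\mathcal F(S)}\ell(f)$. For $j\in\hat S$, put
$$D_j=\ell^*(\hat S)-\ell^*(\hat S\setminus\{j\}).$$
We order these values and cut their scree plot at a level of extended BIC type (Chen and Chen, 2008):
$$\hat J=\{j\in\hat S:D_j>\lambda_n\},\qquad\lambda_n=2K(s+3)(\alpha_u+5)\log(np).$$

## 3. Theory

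Write $\|\cdot\|_2$ for the norm of $L^2(du)$, and $\|g\|^2=E\int g(u,X)^2du$. Let $X_M$ and $X_{-M}$ denote the covariates inside and outside a set $M$. For a vector $W$, let $\mathrm{mon}(W)$ list the monomials $W_j$ and $W_jW_l$, $j\le l$. We impose two conditions with a *design constant* $\tau\ge2$. Both $s$ and $\tau$ may grow with $n$.

(D1): $EX_j^6\le\tau$ for all $j$.

(D2): For each non-empty $M\subseteq J$, with $A=J\setminus M$, there is a matrix $B$ with entries in $[-\tau,\tau]$ such that $W=X_M-BX_A$ satisfies, almost surely,
$$\max_{j\in M}E(W_j^6|X_A)\le\tau,\qquad E\big[\mathrm{Cov}\{\mathrm{mon}(W)|X_{-M}\}\,\big|\,X_A\big]\succeq\tau^{-1}I .$$

Condition (D2) is a conditional version of the rank condition of Hermann and Holzmann (2021). Some condition on squares is needed: for independent random signs $X_j$, the law of $(Y,X)$ under the equal mixture $Y=\pm X_j+\varepsilon$ does not depend on $j$. Appendix E verifies both conditions in the following cases, where $0<\gamma\le1$.

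* $X$ is centered Gaussian with unit variances, and $\mathrm{Var}(X_j|X_{-j})\ge\gamma$ for $j\in J$. Here $\tau=\max(15,s^2/\gamma^2)$.
* The $X_j$ are independent given a latent group or factor $Z$, with $E(X_j^6|Z)\le1/\gamma$ and $\mathrm{Cov}\{(X_j,X_j^2)|Z\}\succeq\gamma I$. Here $B=0$ and $\tau=5s/\gamma^3$.

We call the design *independent* if the $X_j$ are independent and centered and (D2) holds with $B=0$.

The information carried by covariate $j$ in the joint model is
$$\mathcal I_j=E\int\mathrm{Var}\{f_0(u|X)\,|\,X_{-j}\}\,du .$$
This is the squared distance from $f_0$ to the functions not involving $x_j$. In Theorems 1 and 2, $\Lambda=(s\tau)^\theta$, where $\theta$ is a sufficiently large number depending only on the model constants.

**THEOREM 1:** *Assume (D1) and (D2). Let $d=2$, or let $d=1$ and the design be independent. Suppose that $m\ge\Lambda$ and*
$$n\min_{j\in J}\mathcal I_j\ge\Lambda\log(np). \tag{3.1}$$
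*Then, with probability at least $1-3/(np)$, we have $J\subseteq\hat S$ and*
$$D_j\le\lambda_n\quad(j\in\hat S\setminus J),\qquad D_j\ge\sigma_bn\mathcal I_j/8\ge2\lambda_n\quad(j\in J).$$
*In particular, $P(\hat J=J)\ge1-3/(np)$.*

To interpret (3.1), define for $b>0$
$$w_\alpha(b)^2=\int_{\min(b,1)}^2u^{2\alpha-4}du,\qquad\psi_\alpha(b)=b^4w_\alpha(b)^2,$$
and set $\psi_\alpha(0)=0$. As $b\to0$, $\psi_\alpha(b)$ has order $b^{2\alpha+1}$, $b^4\log(1/b)$ or $b^4$ according as $\alpha<3/2$, $\alpha=3/2$ or $\alpha>3/2$. Put
$$U_j=\Big\|\sum_k\pi_k\beta_{kj}\phi_k'(u-x^T\beta_k)\Big\|^2,\qquad\Psi_j=\max_k\pi_k^2\psi_{\alpha_k}(|\beta_{kj}|).$$

**THEOREM 2:** *Under (D2), for every $j\in J$,*
$$\Lambda^{-1}(U_j+\Psi_j)\le\mathcal I_j\le\Lambda(U_j+\Psi_j).$$

The term $U_j$ is the first-order signal. Suppose that the Gram matrix of the functions $\phi_k'(u-x^T\beta_k)$ with $\pi_k>0$ has eigenvalues bounded away from zero. Then $U_j$ is at least a constant times $\sum_k\pi_k^2\beta_{kj}^2$. For bounded $s\tau$, Theorem 1 therefore applies when $\max_k\pi_k|\beta_{kj}|$ exceeds a large multiple of the usual $\{\log(np)/n\}^{1/2}$.

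The term $\Psi_j$ remains whatever cancellation occurs in $U_j$. Thus $n\min_{j\in J}\Psi_j\ge\Lambda^2\log(np)$ always implies (3.1). The next theorem gives a converse, even for screening down to $\sqrt p$ covariates.

**THEOREM 3:** *Let $K,p\ge2$, and let $X$ have any distribution on $[-1,1]^p$. Take $\phi=\phi_{1,\alpha}$ with $1\le\alpha\le\alpha_u$, $0<b\le1$, $0<\pi_1\le1/2$ and $\pi_2=1-\pi_1$. Let $P_j$ be the law of the sample when*
$$f_0(y|x)=\pi_1\phi(y-bx_j)+\pi_2\phi(y+\pi_1bx_j/\pi_2).$$
*Then $J=\{j\}$ and $\Psi_j=\Psi:=\pi_1^2\psi_\alpha(b)$. Every data-dependent set $\tilde S$ with $|\tilde S|\le\sqrt p$ satisfies*
$$\min_jP_j(j\in\tilde S)\le C_0(n\Psi+1)/\log p,$$
*where $C_0$ depends only on the model constants.*

**COROLLARY 1:** *Fix $K\ge2$, $s$, $\alpha\in[1,\alpha_u]$ and $\pi_b\in(0,1/2]$. Fix $\tau$ large enough to admit independent uniform covariates on $[-1,1]$. Let $p\ge n^c$ for some $c>0$ and $\varepsilon_n=\log p/n\to0$, and put*
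$$b_n^*=\begin{cases}\varepsilon_n^{1/(2\alpha+1)},&1\le\alpha<3/2,\\ \{\varepsilon_n/\log(1/\varepsilon_n)\}^{1/4},&\alpha=3/2,\\ \varepsilon_n^{1/4},&\alpha>3/2.\end{cases}$$
*Consider the models satisfying (D1) and (D2) in which all shapes equal $\alpha$, all non-zero proportions are at least $\pi_b$, and $\min_{j\in J}\max_k|\beta_{kj}|\ge b_n>0$.*

*(i) If $b_n/b_n^*$ exceeds a sufficiently large constant, then $P(\hat J=J)\to1$ uniformly, with $d=2$ and $m=\lceil\log n\rceil$.*

*(ii) If $b_n/b_n^*\to0$, the worst-case probability of exact recovery tends to zero for every estimator.*

The range $\alpha<3/2$ occurs in practice. One of the two components that Zhang (2017) fitted to the motif data has shape $1.175$.

## 4. Comparison with marginal screening

A *marginal rule* computes $T_j=T_n\{(y_i,x_{ij})_{i\le n}\}$, using the same function $T_n$ for all $j$, and retains $\tilde S=\{j:T_j\ge\hat t\}$. The threshold $\hat t$ may depend on all the data, so Zhang's elbow rule is an example. We consider two settings, each with $K=s=2$, equal proportions and a common error density.

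*Setting 4.1 (no marginal signal)*: Here $p$ is even and the pairs $(X_{2l-1},X_{2l})$ are independent. Each pair is drawn without replacement from $\{-3,-1,1,3\}$. The coefficients are $\beta_1=-\beta_2=(1,1,0,\dots,0)^T$.

*Setting 4.2 (a strong covariate hides the peak)*: The covariates are independent and uniform on $[-1,1]$, and the error density is $\phi_{1,1}$. The coefficient vectors are $(\pm n^{-3/10},1,0,\dots,0)^T$.

**THEOREM 4:** *Let $n,p\to\infty$ and $k_n=o(p)$. In both settings, every marginal rule satisfies*
$$P(J\subseteq\tilde S,\ |\tilde S|\le k_n)\to0 .$$
*With $m=\lceil\log n\rceil$, we have $P(\hat J=J)\to1$ in Setting 4.1 if $d=2$ and $\log p=o(n)$, and in Setting 4.2 if $d=1$ and $\log p=o(n^{1/10})$.*

## 5. Discussion and Conclusion

We have shown that, under (D1) and (D2), exact selection in Zhang's model requires neither a marginal signal nor identifiable mixture parameters. Pairs suffice for any fixed number of components, and single covariates suffice for independent designs. The same procedure adapts to the square-root rate of regular models and to the shape-dependent rates of singular ones.

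The result has limits. Our assumptions and Zhang's are not nested, since he states neither (D2) nor a restriction on $s$. Theorem 1 allows $s\tau$ to grow as a small power of $n$, but $\theta$ grows with $K$ and has not been optimized. We claim optimality only for bounded $s\tau$, and we do not improve the dependence on $s$ known in Gaussian special cases. We recover the union of the component supports, not each support separately. Finally, the theory concerns global optimizers, as Zhang's does, and we have not studied a numerical implementation.

## 6. Supplementary Materials

The letters $c_0$ and $C_0$ denote positive numbers depending only on the model constants. The letter $C$ denotes a number in $[1,(s\tau)^{C_0}]$ that does not depend on $n$, $p$ or $\theta$. All may change from line to line. Since $\tau\ge2$, every $C_0$ is bounded by a $C$. The exponent $\theta$ is chosen last.

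### Appendix A. Two lemmas on exponential power densities

For $b\le1$, we have
$$w_\alpha(b)^2\ge b^{2\alpha-2}\int_b^{2b}u^{-2}du=b^{2\alpha-3}/2. \tag{A.1}$$
Hence the derivative of $b^2w_\alpha(b)^2$ is non-negative. We will use repeatedly that
$$w_\alpha(b)\text{ is non-increasing},\qquad b\,w_\alpha(b)\text{ is non-decreasing},\qquad1/2\le w_\alpha(1)^2\le C_0. \tag{A.2}$$

**LEMMA 1:** *Let $\phi=\phi_{\sigma,\alpha}$, $w=w_\alpha$ and $z\neq0$. Then*
$$\|\phi'(\cdot-z)-\phi'\|_2\le C_0|z|w(|z|),\qquad\|\phi(\cdot-z)-\phi+z\phi'\|_2\le C_0z^2w(|z|).$$
*For $|z|\le1$, both bounds also hold in the norm of $L^2(du/\phi)$.*

*Proof.* The second function equals $-\int_0^z\{\phi'(\cdot-v)-\phi'\}dv$. By Minkowski's inequality and (A.2), it suffices to prove the first bound. For $|z|>1$ it follows from $\|\phi'\|_2\le C_0$. For $|z|\le1$ it suffices to use the weighted norm, because $\phi\le1/\sigma_b$. Away from zero,
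$$|\phi'(v)|\le C_0|v|^{\alpha-1}\phi(v),\qquad|\phi''(v)|\le C_0(|v|^{\alpha-2}+|v|^{2\alpha-2})\phi(v).$$
We split $\int\{\phi'(u-z)-\phi'(u)\}^2/\phi(u)\,du$ into three parts.

On $|u|\le2|z|$, the difference is at most $C_0|z|^{\alpha-1}$ in absolute value. This part contributes at most $C_0|z|^{2\alpha-1}\le C_0z^2w(|z|)^2$, by (A.1).

On $2|z|<|u|\le2$, the mean value theorem bounds the difference by $C_0|z||u|^{\alpha-2}$. This part contributes at most $C_0z^2w(|z|)^2$.

On $|u|>2$, the difference is at most $C_0|z||u|^{2\alpha-2}\phi(|u|-1)$. Since $\phi(|u|-1)^2/\phi(u)\le C_0e^{-c_0|u|}$, this part contributes at most $C_0z^2$. ∎

The next lemma shows that second derivatives cannot cancel, wherever the components are located.

**LEMMA 2:** *Let $h>0$ and $N_k=\|(\phi_k^h)''\|_2$. For all $b_k\ge0$ and $\mu_k\in\mathbb R$,*
$$\Big\|\sum_{k=1}^Kb_k(\phi_k^h)''(\cdot-\mu_k)\Big\|_2\ge c_0\sum_{k=1}^Kb_kN_k,\qquad N_k\ge c_0(1+h)^{-5/2}w_{\alpha_k}(h).$$

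*Proof.* Normalize $\sum_kb_k=1$, and let $v=\sum_kb_k\phi_k^h(\cdot-\mu_k)$, a probability density. Each $\phi_k^h$ has mass at least $c_0$ on $[-1-h,1+h]$, and some $b_k\ge1/K$. Thus $\|v\|_2^2\ge c_0/(1+h)$. As in Nash's inequality, Plancherel's identity gives, for every $t>0$,
$$\|v\|_2^2\le t/\pi+t^{-4}\|v''\|_2^2 .$$
Taking $t=\pi\|v\|_2^2/2$ yields
$$\|v''\|_2\ge c_0(1+h)^{-5/2}. \tag{A.3}$$
The same bound holds for each $N_k$. For $h\ge1$ this proves both claims, since $N_k\le\|G_h''\|_2\le C_0h^{-5/2}$ and $w_{\alpha_k}(h)\le C_0$.

Let $h<1$. Write $\phi_k=e^{-V_k}$, where $V_k$ is convex. As distributions, $\phi_k''=\chi_k-\nu_k$, where $\chi_k=\phi_k(V_k')^2\ge0$ has $\|\chi_k\|_2\le C_0$, and $\nu_k=\phi_kV_k''$ is a finite, symmetric, non-negative measure. As each $\nu_k^h\ge0$,
$$\|v''\|_2\ge\Big\|\sum_kb_k\nu_k^h(\cdot-\mu_k)\Big\|_2-C_0\ge\max_kb_k\|\nu_k^h\|_2-C_0\ge\max_kb_kN_k-2C_0 .$$
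By (A.3), the additive constant is at most a constant multiple of $\|v''\|_2$. This proves the first claim.

For $h\le y\le2$, the kernel $G_h$ has mass at least $c_0$ on $[-y,y]$. Also $\nu_k([-y,y])\ge2|\phi_k'(y)|$. Therefore
$$\int_0^{2y}\nu_k^h\ge c_0\nu_k([-y,y])\ge c_0y^{\alpha_k-1}.$$
Hardy's inequality, $\int_0^\infty(x^{-1}\int_0^xg)^2dx\le4\int_0^\infty g^2$, now gives $\|\nu_k^h\|_2\ge c_0w_{\alpha_k}(h)$. Finally, $\|\nu_k^h\|_2\le N_k+C_0\le C_0N_k$ by (A.3), which proves the second claim. ∎

### Appendix B. Approximation by pairs and proof of Theorem 2

Fix a non-empty $M\subseteq J$, and take $A$, $B$ and $W$ from (D2). The seminorm
$$\mathrm{dist}(g)=\|g-E(g|X_{-M})\|$$
is the distance from $g$ to the functions not involving $x_M$. In particular, $\mathrm{dist}(f_0)^2\ge\mathcal I_j$ for $j\in M$.

Put $\mu_k=(\beta_{k,A}+B^T\beta_{k,M})^Tx_A$. For $\xi\in\mathbb R^M$, define the function of $(u,x_A)$
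$$f(\xi)=\sum_k\pi_k\phi_k(u-\mu_k-\beta_{k,M}^T\xi),$$
so that $f_0=f(W)$. Let
$$\delta_k=\max_{j\in M}|\beta_{kj}|,\qquad e_k=\pi_k\psi_{\alpha_k}(\delta_k)^{1/2},\qquad\bar e=\max_ke_k>0,$$
$$\omega_0^2=\sum_{j\in M}\Big\|\sum_k\pi_k\beta_{kj}\phi_k'(u-\mu_k)\Big\|^2 .$$

**LEMMA 3:** *Assume (D2), and let $d$ be as in Theorem 1. Then*
$$(\omega_0+\bar e)/C\le\mathrm{dist}(f_0)\le C(\omega_0+\bar e). \tag{B.1}$$
*There is a bandwidth $h$, either zero or a power of two in $[\mathrm{dist}(f_0)/C,\,C]$, and there are at most $s^2$ signed mixtures $a_T$, with average $\tilde f$, such that $\Delta=\mathrm{dist}(f_0^h)$ satisfies*
$$\Delta\ge\mathrm{dist}(f_0)/C,\qquad\|\tilde f^h-f_0^h\|^2\le(1-1/C)\Delta^2,\qquad\|a_T^h-f_0^h\|\le C\Delta. \tag{B.2}$$
*If $n\ge C$, each $a_T$ belongs to $\mathcal A_d(A)$.*

*Proof. Step 1: the first-order expansion.* We have $|\beta_{k,M}^T\xi|\le\delta_k(1+|\xi|_1)$. By Lemma 1 and (A.2), expanding the $k$-th term of $f(\xi)$ to first order in $\xi$ leaves a remainder with $L^2(du)$ norm at most
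$$C_0e_k(1+|\xi|_1)^2. \tag{B.3}$$
Smoothing is a contraction in $L^2(du)$, so (B.3) also holds after smoothing. The conditional moment bound in (D2) gives
$$\mathrm{dist}(f_0)\le\|f(W)-f(0)\|\le C(\omega_0+\bar e).$$

*Step 2: the choice of bandwidth.* Let $L\ge2$ be a number to be fixed in Step 4. Until then, no constant depends on $L$. We construct $h$ and a polynomial
$$Q(\xi)=q_0+\sum_jq_j\xi_j+\sum_{j\le l}q_{jl}\xi_j\xi_l,\qquad q_0=f(0)^h,$$
whose coefficients are functions of $(u,x_A)$. Writing $\omega^2=\sum_j(\|q_j\|^2+\|q_{jj}\|^2)$, we require
$$\|f(\xi)^h-Q(\xi)\|_2\le CL^{-1}\omega(1+|\xi|_1)^3\quad\text{for all }x_A,\xi, \tag{B.4}$$
$$\|q_{jl}\|\le C\omega,\qquad\omega_0+\bar e\le CL^{5K+5}\omega. \tag{B.5}$$

If $\omega_0\ge L\bar e$, take $h=0$ and let $Q$ be the first-order expansion. Then $\omega=\omega_0$, and (B.4) and (B.5) follow from (B.3).

Suppose that $\omega_0<L\bar e$. Relabel the components so that $\delta_1\ge\dots\ge\delta_K$, and let $k_*$ maximize $L^{-5k}e_k$. Then
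$$e_{k_*}\ge L^{-5K}\bar e,\qquad e_k\le L^{-5}e_{k_*}\quad(k<k_*).$$
Let $h$ be the power of two in $[L\delta_{k_*},2L\delta_{k_*})$, and put $\rho=\sum_{k\ge k_*}\pi_k\delta_k^2N_k$. We have $1+h\le C_0L$, and (A.2) gives $w_\alpha(h)\ge w_\alpha(\delta_{k_*})/(2L)$. Lemma 2 therefore yields
$$\rho\ge c_0L^{-7/2}e_{k_*},\qquad\sum_{k<k_*}e_k\le C_0\rho/L. \tag{B.6}$$

Define $Q$ by expanding the terms of $f(\xi)^h$ with $k<k_*$ to first order, and the others to second order. The Fourier transform of $\phi_k^h$ vanishes outside $[-1/h,1/h]$, so $\|(\phi_k^h)'''\|_2\le N_k/h$. For $k\ge k_*$ we have $\delta_k\le h/L$, and the remainder of the $k$-th term has norm at most
$$\pi_k\delta_k^3|\xi|_1^3N_k/h\le L^{-1}\pi_k\delta_k^2N_k|\xi|_1^3 .$$
By (B.3) and (B.6), the total remainder is at most $C_0L^{-1}\rho(1+|\xi|_1)^3$.

The diagonal coefficients are
$$q_{jj}=\tfrac12\sum_{k\ge k_*}\pi_k\beta_{kj}^2(\phi_k^h)''(u-\mu_k).$$
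Applying Lemma 2 for each $x_A$ gives $\sum_j\|q_{jj}\|\ge c_0\rho$, and hence $\rho\le C\omega$. This proves (B.4). Since $\|q_{jl}\|\le\rho$ and $\omega_0+\bar e\le2L^{5K+1}e_{k_*}$, it also proves (B.5). Finally, $e_{k_*}\le C_0\delta_{k_*}$ by (A.2), so that
$$c_0L^{-5K-1}(\omega_0+\bar e)\le h\le2L\beta_u. \tag{B.7}$$

*Step 3: the signed mixtures.* We use an anchored decomposition (see Kuo et al., 2010). For $T\subseteq M$, let $f_T$ be $f$ evaluated at $W$ with the coordinates outside $T$ set to zero. This is a $K$-component mixture regression on $A\cup T$, with coefficients bounded by $\beta_u(1+s\tau)$. Define
$$\nabla_{\{j\}}=f_{\{j\}}-f_\emptyset,\qquad\nabla_{\{j,l\}}=f_{\{j,l\}}-f_{\{j\}}-f_{\{l\}}+f_\emptyset .$$
Let $\mathcal T=\{T\subseteq M:1\le|T|\le d\}$, so that $|\mathcal T|\le s^2$. For $T\in\mathcal T$, put $a_T=f_\emptyset+|\mathcal T|\nabla_T$. Then $a_T\in\mathcal A_d(A)$ when $n\ge C$, and the average is $\tilde f=f_\emptyset+\sum_T\nabla_T$.

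Applied to $Q$ in place of $f$, this construction returns $Q_d$, where
$$Q_2=Q(W),\qquad Q_1=Q(W)-\sum_{j<l}q_{jl}W_jW_l .$$
By (B.4), (B.5) and the conditional moment bound,
$$\|f_0^h-Q_2\|+\|\tilde f^h-Q_d\|\le C\omega/L. \tag{B.8}$$
For the same reasons, $Q_1$, $Q_2$ and every $f_T^h$, including $f_M^h=f_0^h$, lie within $C\omega$ of $q_0$. Thus
$$\Delta\le C\omega,\qquad\|a_T^h-f_0^h\|\le C\omega. \tag{B.9}$$

*Step 4: conclusion.* The coefficients of $Q_d$ depend only on $(u,x_A)$. Conditioning on $X_A$ and applying (D2) for each $u$ gives $\mathrm{dist}(Q_d)^2\ge\omega^2/\tau$. Moreover,
$$\mathrm{dist}(Q_2)^2=\mathrm{dist}(Q_d)^2+\|Q_2-Q_d\|^2 .$$
This is trivial for $d=2$. For $d=1$ the design is independent, so given $X_{-M}$ the function $Q_2-Q_1$ has mean zero and is uncorrelated with $Q_1$.

Both $\mathrm{dist}(Q_2)$ and $\|Q_2-Q_d\|$ are at most $C\omega$. Hence (B.8) gives
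$$\Delta^2-\|f_0^h-\tilde f^h\|^2\ge\omega^2/\tau-C\omega^2/L .$$
With this $C$, take $L=2C\tau$, so that the right side is $\omega^2/(2\tau)$. Together with (B.5), (B.9) and Step 1, this proves (B.2). The range of $h$ follows from (B.7). Smoothing commutes with $E(\cdot|X_{-M})$, so $\mathrm{dist}(f_0)\ge\Delta\ge(\omega_0+\bar e)/C$. This completes (B.1). ∎

*Proof of Theorem 2.* Take $M=\{j\}$ and $d=2$. Then $\mathrm{dist}(f_0)^2=\mathcal I_j$ and $\bar e^2=\Psi_j$. Since $X^T\beta_k=\mu_k+\beta_{kj}W_j$, Lemma 1 and (A.2) give
$$|U_j^{1/2}-\omega_0|\le C_0\sum_ke_k\{E(1+|W_j|)^2\}^{1/2}\le C\bar e .$$
The result follows from (B.1). ∎

### Appendix C. Proof of Theorem 1

Put $r=np$. We may assume $r\ge3$. Since $\mathcal I_j\le\|f_0\|^2\le1/\sigma_b$, condition (3.1) implies $n\ge\sigma_b\Lambda$. Thus every requirement $n\ge C$ below holds once $\theta$ is large.

Let $E_0$ be the event that all $|y_i|$ and $|x_{ij}|$ are at most $r$. As $EY^6\le C$, Markov's inequality and (D1) give $P(E_0^c)\le Cr^{-5}\le1/r$.

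Let $C_1$ be the constant in Lemma 3. Put $\epsilon=1/(4C_1)$ and $m_0=\lceil32C_1^3\rceil+s^2$, so that $m_0\le m$ for large $\theta$. Let $\mathcal G$ consist of the convex combinations of at most $m_0$ members of $\mathcal A_d(\{1,\dots,p\})$, and write $\mathcal E_h(g)=R_h(g)-R_h(f_0)$.

*Step 1: a uniform deviation bound.* We show that on $E_0$, outside an event of probability at most $1/r$,
$$\big|\mathcal E_h(g)-\|g^h-f_0^h\|^2\big|\le\epsilon\|g^h-f_0^h\|^2+\zeta\qquad(g\in\mathcal G,\ h\in\mathcal H), \tag{C.1}$$
where $\zeta=C\log(r)/n$.

Fix $g$ and $h$, and let $v=g^h-f_0^h$. For every $x$, the $L^2$ and supremum norms of $v(\cdot,x)$ are at most $C$. By the symmetry of $G_h$, $\mathcal E_h(g)$ is an average of independent copies of
$$\|v(\cdot,X)\|_2^2-2\big[v^h(Y,X)-E\{v^h(Y,X)|X\}\big].$$
This variable is bounded by $C$ and has mean $\|v\|^2$. Its second moment is at most $C\|v\|^2$, because $f_0\le1/\sigma_b$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ its average deviates from the mean by at most
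$$C\|v\|(t/n)^{1/2}+Ct/n\le\epsilon\|v\|^2+Ct/n .$$

A member of $\mathcal G$ is described by $m_0$ index sets of size $s$ and at most $C$ real parameters, each bounded by $Cn$. A parameter net of mesh $r^{-3}$ therefore has log-cardinality at most $C\log r$. Take a union bound over this net and $\mathcal H$, with $t=C\log r$.

Since $\alpha\ge1$, the map $(\sigma,\alpha,\mu)\mapsto\phi_{\sigma,\alpha}(\cdot-\mu)$ is Lipschitz into both $L^2$ and $L^\infty$. Passing to the net thus changes $g(\cdot,x)$ by at most $Cr^{-3}(1+\max_j|x_j|)$ in both norms. On $E_0$, this changes $\mathcal E_h(g)$ by at most $C/n$. It also changes $\|g^h-f_0^h\|^2$ by at most $C/n$, because $E\max_j|X_j|\le(p\tau)^{1/6}$. This proves (C.1).

*Step 2: each round finds a new active covariate.* Work on the event (C.1). Consider a round that starts with $M=J\setminus S\ne\emptyset$, and take $h$, $a_T$, $\tilde f$ and $\Delta$ from Lemma 3. By (3.1), $h\in\mathcal H$. Also $a_T\in\mathcal A_d(S)$ and $\tilde f\in\mathcal G$. Put
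$$V=|\mathcal T|^{-1}\sum_TR_h(a_T)-R_h(\tilde f)\ge0.$$
By (B.2) and (C.1), $V\le2C_1^2\Delta^2+2\zeta$.

The functional $R_h$ is convex and quadratic. Hence, for any $g$ and $\eta\in[0,1]$,
$$\begin{aligned}|\mathcal T|^{-1}\sum_TR_h\{(1-\eta)g+\eta a_T\}&=R_h\{(1-\eta)g+\eta\tilde f\}+\eta^2V\\&\le(1-\eta)R_h(g)+\eta R_h(\tilde f)+\eta^2V .\end{aligned}$$
The minimum over $\mathcal A_d(S)$ is no larger than this average. Thus $u_t=R_h(g_t)-R_h(\tilde f)$ satisfies $u_t\le(1-\eta_t)u_{t-1}+\eta_t^2V$. Since $\eta_1=1$, induction gives $u_t\le4V/(t+1)$, and so $u_{m_0}\le\epsilon\Delta^2+\zeta$. Applying (B.2) and (C.1) to $\tilde f$, we obtain
$$\mathcal E_h(g_{m_0})\le(1+\epsilon)(1-4\epsilon)\Delta^2+\epsilon\Delta^2+2\zeta\le(1-2\epsilon)\Delta^2+2\zeta .$$

Suppose that the round adds no member of $M$. Then $g_{m_0}$ does not involve $x_M$, so $\|g_{m_0}^h-f_0^h\|\ge\Delta$. By (C.1), $\mathcal E_h(g_{m_0})\ge(1-\epsilon)\Delta^2-\zeta$, whence $\epsilon\Delta^2\le3\zeta$. But $\Delta^2\ge\min_{j\in J}\mathcal I_j/C_1^2$, which contradicts (3.1) for large $\theta$. Therefore $J\subseteq\hat S$ after $s$ rounds.

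*Step 3: the gap in the scree plot.* We use a finite-net form of the likelihood ratio argument of Wong and Shen (1995). Given $f\in\mathcal F(\{1,\dots,p\})$, round its coefficients toward zero on a grid of mesh $r^{-\alpha_u-3}$. Round its scales and shapes on grids of the same mesh within their ranges. Replace its proportions by $\pi_k'\propto\lceil r^2\pi_k\rceil$, and call the result $f'$. This density uses no covariate unused by $f$. There are at most
$$N=p^sr^{K(s+3)(\alpha_u+4)}$$
possible densities $f'$.

On $E_0$, each component log-density is Lipschitz in each parameter with constant $Cr^{\alpha_u+1}$. Rounding therefore changes it by at most $C/r^2\le1/n$. Also $\pi_k\le(1+K/r^2)\pi_k'$. Hence $\ell(f)\le\ell(f')+2$.

Let $H^2(f')=E\int(\sqrt{f'}-\sqrt{f_0})^2du$. Then
$$E\exp[\{\ell(f')-\ell(f_0)\}/2]=\{1-H^2(f')/2\}^n\le e^{-nH^2(f')/2}.$$
Apply Markov's inequality and a union bound. On $E_0$, outside an event of probability at most $1/r$, every $f$ satisfies
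$$\ell(f)-\ell(f_0)\le-nH^2(f')+2\log(rN)+2\le-nH^2(f')+\lambda_n. \tag{C.2}$$

Since $J\subseteq\hat S$, it follows that $\ell(f_0)\le\ell^*(\hat S)\le\ell(f_0)+\lambda_n$. If $j\notin J$, then $\ell^*(\hat S\setminus\{j\})\ge\ell(f_0)$, and so $D_j\le\lambda_n$. If $j\in J$ and $f$ does not use $x_j$, then
$$H^2(f')\ge\sigma_b\|f'-f_0\|^2/4\ge\sigma_b\mathcal I_j/4 .$$
By (C.2) and (3.1), $D_j\ge\sigma_bn\mathcal I_j/4-\lambda_n\ge\sigma_bn\mathcal I_j/8\ge2\lambda_n$ for large $\theta$. The three exceptional events have total probability at most $3/r$. ∎

### Appendix D. Proofs of the remaining results

*Proof of Theorem 3.* Put $b'=\pi_1b/\pi_2\le b$. By (A.2), $\pi_2\psi_\alpha(b')^{1/2}\le\pi_1\psi_\alpha(b)^{1/2}$, so $\Psi_j=\Psi$.

Let $P_0$ be the law of the sample when $Y$ has density $\phi$ and is independent of $X$. In $f_0-\phi$, the first-order terms cancel. The weighted bound in Lemma 1 therefore gives $\int(f_0-\phi)^2/\phi\le C_0\Psi$ for all $x\in[-1,1]^p$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so $\mathrm{KL}(P_j,P_0)\le C_0n\Psi$.

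Draw $j$ uniformly, and then draw the data from either $P_j$ or $P_0$. Call the two joint laws $\bar P$ and $\bar P_0$. Their divergence is at most $C_0n\Psi$, and the event $F=\{j\in\tilde S\}$ has $\bar P_0(F)\le p^{-1/2}$. The data processing inequality gives
$$C_0n\Psi\ge\tfrac12\bar P(F)\log p-\log2 .$$
Since $\min_jP_j(j\in\tilde S)\le\bar P(F)$, the result follows. ∎

*Proof of Corollary 1.* Both $\psi_\alpha(b_n^*)$ and $\log(np)/n$ have order $\varepsilon_n$. By (A.2), $\psi_\alpha(tb)\ge t^2\psi_\alpha(b)$ for $t\ge1$. Part (i) follows from Theorems 1 and 2, since $\Psi_j\ge\pi_b^2\psi_\alpha(b_n)$ and $\Lambda$ is fixed. For part (ii), apply Theorem 3 with uniform covariates, $\pi_1=1/2$ and $b=b_n$, replacing the estimator by the empty set whenever it is not a singleton. ∎

*Proof of Theorem 4.* In Setting 4.1, $|X_1+X_2|$ is uniform on $\{0,2,4\}$ given any value of $X_1$. Hence $X_1$ is independent of $Y$.

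In Setting 4.2, let $b=n^{-3/10}$, and let $\varphi$ be the density of $X_2$ plus the error. Then $\varphi'$ is Lipschitz, and $|\varphi''(v)|\le C_0\varphi(u)$ for almost all $v$ with $|u-v|\le1$. The density of $Y$ given $X_1=x$ is $\{\varphi(u-bx)+\varphi(u+bx)\}/2$, which differs from $\varphi(u)$ by at most $C_0b^2\varphi(u)$. The divergence of $(y_i,x_{i1})_{i\le n}$ from the corresponding product law is thus at most $C_0nb^4\to0$.

In both settings, then, the response vector $\mathbf y$ and the first column are within $o(1)$ in total variation of being independent. Let $\bar F_{\mathbf y}(t)$ be the probability, given $\mathbf y$, that an independent copy of a column has score at least $t$. For every $\eta>0$,
$$P\{\bar F_{\mathbf y}(T_1)\le\eta\}\le\eta+o(1).$$
Given $\mathbf y$ and the first column, the number of $l\ge3$ with $T_l\ge T_1$ has mean $(p-2)\bar F_{\mathbf y}(T_1)$ and variance at most $p$. All these indices are retained if $1\in\tilde S$. Chebyshev's inequality gives $\limsup P(1\in\tilde S,|\tilde S|\le k_n)\le\eta$, and $\eta$ is arbitrary.

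Both designs satisfy (D1) and (D2) with $B=0$ and a fixed $\tau$. For Setting 4.2 this follows from Appendix E. In Setting 4.1, each member of a pair takes three values given the other, which settles $|M|=1$. A quadratic polynomial constant on the twelve support points is constant on four parallel lines and hence everywhere, which settles $|M|=2$. Finally, $\min_{j\in J}\Psi_j$ has order one in Setting 4.1 and order $n^{-9/10}$ in Setting 4.2. Theorems 1 and 2 give the remaining assertions. ∎

### Appendix E. The two classes of designs

For the Gaussian design, let $BX_A=E(X_M|X_A)$. Then $W$ and $E(W|X_{-M})$ are centered and independent of $X_A$, and $EW_j^6\le15$. Also $\gamma B_{jl}^2\le\mathrm{Var}\{(BX_A)_j\}\le1$. The matrix $\Sigma=\mathrm{Cov}(X_M|X_{-M})$ satisfies $c^T\Sigma c\ge\gamma\max_jc_j^2$, so $\Sigma\succeq(\gamma/s)I$. For symmetric $\Omega$, the variance formula for Gaussian quadratic forms gives
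$$E\{\mathrm{Var}(c^TW+W^T\Omega W|X_{-M})|X_A\}\ge c^T\Sigma c+2\,\mathrm{tr}(\Omega\Sigma\Omega\Sigma).$$
This is at least $(\gamma/s)^2$ times the sum of the squared monomial coefficients, which proves (D2).

For the latent variable design, let $P=\sum_jc_jX_j+\sum_{j\le l}c_{jl}X_jX_l$, with indices in $M$ and $c_{lj}=c_{jl}$. Put $\tilde c_j=c_j+\sum_{l\ne j}c_{jl}E(X_l|Z)$. Conditional independence gives
$$\mathrm{Var}(P|Z,X_{-M})\ge\gamma^2\sum_{j<l}c_{jl}^2+\gamma\sum_j(c_{jj}^2+\tilde c_j^2).$$
Since $c_j^2\le2\tilde c_j^2+2s\gamma^{-1/3}\sum_{l\ne j}c_{jl}^2$, the right side is at least $\gamma^3/(5s)$ times the sum of the squared coefficients of $P$. The law of total variance then gives the covariance bound in (D2). The moment bounds follow by conditioning on $Z$. ∎

## References

Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. *Proc. Mach. Learn. Res.*, **195**.

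Barron, A.R., Cohen, A., Dahmen, W., and DeVore, R.A. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.*, **36**, 64–94.

Bunea, F., Tsybakov, A.B., Wegkamp, M.H., and Barbu, A. (2010). SPADES and mixture models. *Ann. Statist.*, **38**, 2525–2558.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.*, **23**, 221–233.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, **95**, 759–771.

De Castro, Y., Gadat, S., Marteau, C., and Maugis-Rabusseau, C. (2021). SuperMix: sparse regularization for mixtures. *Ann. Statist.*, **49**, 1779–1809.

Fan, J., Liu, H., Wang, Z., and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. B*, **70**, 849–911.

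Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, **3**, 95–110.

Hermann, P. and Holzmann, H. (2021). Bounded support in linear random coefficient models: identification and variable selection. arXiv:2107.03245.

Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

Jing, K., Khalili, A., and Xu, C. (2025). Class-specific joint feature screening in ultrahigh-dimensional mixture regression. *J. Amer. Statist. Assoc.*, doi:10.1080/01621459.2025.2468011.

Khalili, A., Liu, P., Nguyen, H., and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

Kuo, F.Y., Sloan, I.H., Wasilkowski, G.W., and Woźniakowski, H. (2010). On decompositions of multivariate functions. *Math. Comp.*, **79**, 953–966.

Mazumdar, A. and Pal, S. (2022). Support recovery in mixture models with sparse parameters. arXiv:2202.11940.

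Städler, N., Bühlmann, P., and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *Test*, **19**, 209–256.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.*, **104**, 1512–1524.

Wang, N., Zhang, X., and Mai, Q. (2024). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. *J. Mach. Learn. Res.*, **25**(222), 1–85.

Wong, W.H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, **23**, 339–362.

Zhang, J. (2017). Screening and clustering of sparse regressions with finite non-Gaussian mixtures. *Biometrics*, **73**, 540–550.
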